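# The Least Number of Waveforms for Vibrational Stabilization of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes a network in open loop by making its weights oscillate. Existing designs send different signals to different groups of edges. We ask how many independent signals, or waveforms, are needed. For a linear network in which every nonzero weight may be vibrated, self-loops included, with no bound on amplitudes, we determine this number exactly. It is given by a Hall-type ratio, holds for every choice of weights, and can be computed in polynomial time. It equals one for every unstable but stabilizable network that is nonsingular or has a self-loop at each node, and it equals $n-2$ for a star on $n$ nodes with a stable hub and integrator leaves. If all nodes are individually stable, one waveform suffices on any graph without vibrating self-loops. For designs based on first-order averaging, one waveform suffices when every node has a self-loop. In general, averaging costs at most one additional waveform, and sometimes it does cost one.

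## I. Introduction

Many networks must be kept stable although their states cannot be measured in real time. Vibrational control addresses this situation by adding fast zero-mean signals to the system parameters. Qin, Pasqualetti, Bassett and van Gerven [1] developed it for networks, where only existing connections can be vibrated, with brain stimulation as a motivating application.

Their designs combine two devices. Edges that share a frequency interact, and can produce changes that their direct vibrations cannot. Edges in different clusters receive incommensurable frequencies, so that they do not interact. The number of signals therefore grows with the number of clusters. A stimulator, however, has few channels, and one channel delivers the same time course to many connections, each with its own gain. This suggests asking how far the sharing of signals can go. What is the least number of waveforms that stabilizes a given network?

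**Related work.** Without sparsity constraints, Meerkov [3] showed that a nonderogatory matrix is vibrationally stabilizable exactly when its trace is negative. A stochastic counterpart appears in [4]. Crauel, Damm and Ilchmann [5] stabilize any system of negative trace with one scalar signal multiplying a skew-symmetric matrix. In a network without reciprocal edges, no nonzero skew-symmetric matrix is admissible. For networks, [1] and [2] give sufficient graph conditions for stabilizability, and [6] uses periodic inputs to enlarge a sparsity pattern. These works do not minimize the number of signals.

The closest counting problem we know concerns structural controllability of driftless bilinear systems, for which Tsopelakos, Belabbas and Gharesifard [7] consider the number of matrices needed. Structural conditions with drift appear in [8]. Here the drift is a given numerical matrix that cannot be switched off, and the inputs must have zero mean. As for the minimum number of driver nodes [9], the answer involves matchings.

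Our proofs borrow several ideas. The enlargement of the set of available directions, and the sign condition on extreme eigenvalues, come from Jurdjevic and Kupka [10]. Their criterion needs a control matrix with simple spectrum, which sparsity can rule out. Small copies of $\mathrm{SL}_2$ are used to prove controllability in [11], and a scalar-input system on $\mathrm{SL}_2$ that is controllable in small time appears in [12]. Matroid formulas for ranks and irreducibility of generic determinants are standard in structural systems theory [13]. Determinants in matrix variables are used to detect composition factors in [14].

**Contribution.** First, we give an exact formula for the least number of waveforms when all nonzero weights may be vibrated (Theorem 1). Second, we show that in a strongly connected network with a self-loop, the same number of waveforms approximates, over one period, any network with the same trace (Theorem 2). Third, we show that any network of stable nodes is stabilized by one waveform applied only between distinct nodes (Theorem 3). Fourth, we determine the number of waveforms needed for first-order averaging to within one, and exactly when all nodes have self-loops (Theorem 4). The main new ingredient is Lemma 2, which describes the common invariant subspaces of an arbitrary fixed network matrix and generic gains on its edges. Our waveforms are general periodic signals, not single sinusoids, and their amplitudes are not bounded in advance.

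**Notation.** The digraph $\mathcal G(A)=(\mathcal V,\mathcal E)$ of $A\in\mathbb R^{n\times n}$ contains the edge $(j,i)$ when $a_{ij}\ne0$. This includes self-loops. A matrix $U$ is *supported on* $\mathcal D\subseteq\mathcal E$ if $u_{ij}=0$ for $(j,i)\notin\mathcal D$. A *component* is a strongly connected component. We write $A[R,S]$ for the submatrix with rows $R$ and columns $S$, and $A_C=A[C,C]$. The matrix units are $E_{ij}$. *Generic* means outside the zero set of a nonzero polynomial.

## II. Problem Formulation

### A. Vibrational Control

Following [1], consider
$$\dot x=\big(A+W(t)\big)x. \tag{1}$$
A *vibrational control* is a matrix function $W(t)$, supported on $\mathcal E$, whose entries are bounded, piecewise continuous and periodic with zero mean. Different entries may have different periods. The control *stabilizes* the network if (1) is asymptotically stable.

### B. Waveforms

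If the entries of $W$ span a space of functions of dimension $k$, then
$$W(t)=\sum_{\ell=1}^k w_\ell(t)\,U_\ell , \tag{2}$$
where the $U_\ell$ are constant and supported on $\mathcal E$. We call the $w_\ell$ *waveforms* and the $U_\ell$ *gains*. If the waveforms have a common period $T$, the transition matrix $\Phi(T)$ of (1) over $[0,T]$ is the *monodromy matrix*.

**Definition 1 (Waveform number).** The waveform number $\kappa(A)$ is the least $k$ for which a vibrational control of the form (2) stabilizes the network. If there is none, $\kappa(A)=\infty$.

Thus $\kappa(A)=0$ exactly when $A$ is Hurwitz. Sinusoids with $f$ distinct frequencies and arbitrary phases span at most $2f$ waveforms. Any sinusoidal design therefore needs at least $\kappa(A)/2$ frequencies.

## III. The Waveform Number

### A. General Formula

For a component $C$ and a nonempty set $S\subseteq C$, let $N^+(S)$ be the set of nodes of $C$ that receive an edge from $S$. Let $N^-(S)$ be the set of nodes of $C$ that send an edge to $S$. Both sets are nonempty unless $C$ is a single node without a self-loop. When there is no such component, define
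$$\eta(A)=\max_{C,\,S}\ \max\left\{\left\lceil\frac{|S|-\operatorname{rank}A[C,S]}{|N^+(S)|}\right\rceil,\ \left\lceil\frac{|S|-\operatorname{rank}A[S,C]}{|N^-(S)|}\right\rceil\right\}.$$

**Theorem 1 (Waveform number).** *Let $A$ be non-Hurwitz. If $\operatorname{tr}A_C\ge0$ for some component $C$, then $\kappa(A)=\infty$. Otherwise,*
$$\kappa(A)=\max\{1,\eta(A)\}.$$
*In the latter case, put $\alpha^*=\min_C(-\operatorname{tr}A_C/|C|)$. There are $\kappa(A)$ gains such that, for every $T>0$ and $\alpha<\alpha^*$, some zero-mean $T$-periodic trigonometric polynomials $w_\ell$ make all solutions of (1) decay as $O(e^{-\alpha t})$. No vibrational control achieves a rate above $\alpha^*$.*

All theorems are proved in the Appendix. The trace condition is the classical obstruction given by Liouville's formula, applied to each component. The quantity $\eta$ measures a bottleneck. The nodes of $S$ act on their component only through $N^+(S)$, so each gain detects at most $|N^+(S)|$ linear combinations of their states. A direction missed by $A$ and by all gains never decays. The theorem says that there is no further obstruction, whatever the weights, and that additional waveforms do not improve the attainable rate.

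The graph alone determines $\kappa(A)$ to within one. Define the *Hall ratio*
$$h=\max_{C,\,S}\left\lceil\frac{|S|}{\min\{|N^+(S)|,|N^-(S)|\}}\right\rceil .$$

**Corollary 1.** *Let $A$ be non-Hurwitz, with $\operatorname{tr}A_C<0$ for every component.*

1. *We have $h-1\le\kappa(A)\le h$. For generic weights, $\kappa(A)=\max\{1,h-1\}$.*
2. *If $A$ is nonsingular, or if every node has a self-loop, then $\kappa(A)=1$.*
3. *For rational $A$, the number $\kappa(A)$ is computable in polynomial time.*

**Example 1.** Join a hub with a negative self-loop, in both directions, to $n-1\ge2$ leaves without self-loops. The maximum in $\eta$ is attained by the set of all leaves, so $\kappa(A)=n-2$ for all weights. Hence no fixed number of waveforms serves all networks.

Next, join two hubs with negative self-loops, in both directions, to each of $2m\ge4$ such leaves. Here $h=m$. Generic weights give $\kappa(A)=m-1$, while unit weights between hubs and leaves give $\kappa(A)=m$. Both values in Corollary 1 therefore occur.

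### B. Rewiring the Network

The waveforms needed for stabilization can also change all edges at once, as seen at the end of each period.

**Theorem 2 (Rewiring).** *Let $\mathcal G(A)$ be strongly connected, with $n\ge2$ and at least one self-loop, and let $k\ge1$. The following are equivalent.*

1. *$k\ge\eta(A)$.*
2. *There are gains $U_1,\dots,U_k$ such that, for every real $B$ with $\operatorname{tr}B=\operatorname{tr}A$ and all $T,\delta>0$, some zero-mean $T$-periodic trigonometric polynomials $w_\ell$ give $\|\Phi(T)-e^{TB}\|<\delta$.*

The gains are chosen once. Only the waveforms depend on the target $B$, which need not respect the graph of $A$.

## IV. Networks of Stable Nodes

The structural conditions of [1], [2] assume that $a_{ii}<0$ for all $i$. They vibrate edges between distinct nodes in order to remove all cycles. In this setting no graph condition is needed, and one waveform is enough.

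**Theorem 3 (Stable nodes).** *Suppose that $a_{ii}<0$ for all $i$. There is a gain $U$ with zero diagonal such that, for every $T>0$, the control $W(t)=w(t)U$ is stabilizing for some zero-mean $T$-periodic trigonometric polynomial $w$.*

For instance, the theorem covers every directed ring of three or more stable nodes. None of the removability conditions of [1] applies to the edges of such a ring.

**Remark 1.** The hypothesis cannot be weakened to the trace condition. In the star of Example 1, give each leaf a self-loop of weight $1$, and make the hub stable enough that the trace is negative. By Corollary 1, one waveform suffices if self-loops may be vibrated. If they may not, at least $n-2$ are needed. With fewer, some nonzero vector supported on the leaves is annihilated by the hub rows of $A$ and of all gains, and it grows like $e^t$.

## V. Averaged Systems and Functioning Networks

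In the preceding theorems the waveforms are redesigned for each period. The designs of [1] fix one profile $V$ and apply $W(t)=\varepsilon^{-1}V(t/\varepsilon)$. Let $\dot\Psi=V\Psi$ with $\Psi(0)$ invertible. The *functioning network* is the graph of
$$\bar A=\lim_{T\to\infty}\frac1T\int_0^T\Psi(t)^{-1}A\,\Psi(t)\,dt .$$
Changing $\Psi(0)$ changes $\bar A$ by a similarity. If $V$ and $\Psi$ are periodic and $\bar A$ is Hurwitz, then (1) is exponentially stable for all small $\varepsilon$ [1, Lemma 1].

**Theorem 4 (Stable functioning networks).** *Suppose that $\operatorname{tr}A_C<0$ for every component. There is a vibrational control $V$, with $V$ and $\Psi$ periodic and $\bar A$ Hurwitz, that uses*

1. *at most one waveform, if every node has a self-loop;*
2. *at most $\max\{2,h\}$ waveforms in general.*

For non-Hurwitz $A$, Corollary 1 gives $\max\{2,h\}\le\kappa(A)+1$. So first-order averaging costs at most one additional waveform. The next example shows that this cost can be unavoidable.

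**Example 2.** Arrange $766$ nodes in $17$ layers of sizes $1,2,\dots,256,\dots,2,1$. Connect consecutive layers by a binary out-tree followed by a binary in-tree. Add an edge from the last node to the first, and a negative self-loop at the first. Ignoring that loop, all in-degrees and out-degrees are $1$ or $2$. It follows that $h=2$, and $\kappa(A)=1$ for generic weights.

We claim that every one-waveform profile $V=vU$ gives a singular $\bar A$. Let $A'$ and $U'$ be obtained by setting the first rows of $A$ and $U$ to zero, and write $U=U'+e_1r^\top$. Both $A'$ and $U'$ map each layer into later layers, so $U'^{17}=0$. By Duhamel's formula, the columns of $e^{sU}-e^{sU'}$ lie in $M=\operatorname{span}\{U'^je_1\}$, and its rows lie in $M'=\operatorname{span}\{r^\top U'^j\}$. Both spaces have dimension at most $17$. Now
$$\begin{aligned}e^{-sU}Ae^{sU}={}&e^{-sU'}A'e^{sU'}+(e^{-sU}-e^{-sU'})Ae^{sU}\\&+e^{-sU'}(A-A')e^{sU}+e^{-sU'}A'(e^{sU}-e^{sU'}).\end{aligned}$$
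The first term maps each layer into later layers. The next two have columns in $M$, and the last has rows in $M'$. Taking $\Psi(0)=I$ and averaging, we find that $\bar A$ differs from a matrix $N$ with $N^{17}=0$ by a matrix of rank at most $34$. Since $\dim\ker N\ge766/17>34$, the claim follows.

## VI. Conclusion

When every nonzero weight may be vibrated, the number of waveforms needed to stabilize a linear network is determined by its bottlenecks. In particular, a stabilizable network with self-dynamics at every node needs only one.

Our proofs give no useful bounds on amplitudes or on the number of harmonics, and such bounds would be needed in applications. We also leave open when the single waveform can be a pure sinusoid, and what the exact count is for an arbitrary prescribed set of driver edges.

## Appendix

### A. Generic Gains

In this subsection $\mathcal G(A)$ is strongly connected and $n\ge2$. Fix $\mathcal D\subseteq\mathcal E$ containing all edges between distinct nodes. Write $A=A^0+A^1$, where $A^1$ consists of the entries on $\mathcal D$. Then $A^0$ is diagonal.

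Let $U_1,\dots,U_k$, with $k\ge1$, have independent indeterminates $u$ in the positions $\mathcal D$ and zeros elsewhere. Let $K=\mathbb R(u)$, with algebraic closure $\bar K$. For a simple eigenvalue $\lambda$ of $U_1$, let $\Pi_\lambda=p_\lambda q_\lambda^\top$ be its spectral projector. Put
$$\gamma_{\lambda\nu}=\operatorname{tr}(\Pi_\lambda A\Pi_\nu A)=(q_\lambda^\top Ap_\nu)(q_\nu^\top Ap_\lambda).$$

**Lemma 1.** *Write $\det(sI-U_1)=s^z\chi(s)$ with $\chi(0)\ne0$.*

1. *The polynomial $\det(I-U_1)$ has degree one in each indeterminate of $U_1$, and $\chi$ is irreducible over $K$. In particular, the nonzero eigenvalues are simple.*
2. *For nonzero eigenvalues $\lambda,\nu$, the vectors $p_\lambda,q_\lambda$ have no zero entry, and $\gamma_{\lambda\nu}\ne0$.*

*Simplicity and part 2 also hold for generic real values of $U_1$.*

*Proof.* Regard self-loops as cycles, so that every edge of $\mathcal D$ lies on a cycle in $\mathcal D$. Setting all indeterminates outside a cycle $Z$ to zero turns $\det(I-U_1)$ into $1-m_Z$, where $m_Z$ is the product of the indeterminates on $Z$. This gives the degree statement.

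Suppose that $\det(I-U_1)=gg'$ with nonconstant factors, normalized by $g(0)=g'(0)=1$. Each indeterminate occurs in exactly one factor, which colors the edges in two colors. Every cycle $Z$ is monochromatic. Otherwise, setting either color to zero in $1-m_Z$ would show that both factors restrict to $1$ on $Z$. By connectivity, two cycles $Z,Z'$ of different colors share a node. On their union, $gg'=(1-m_Z)(1-m_{Z'})$. But $m_Zm_{Z'}$ contains two entries of one row, so it cannot occur in a determinant.

Thus $\det(I-U_1)$ is irreducible. So is its homogenization $\chi$ in $\mathbb R[s,u]$, and Gauss's lemma gives part 1.

Let $\chi_i$ be the characteristic polynomial of $U_1$ with row and column $i$ deleted. Then $\chi_i(\lambda)$ is a nonzero multiple of $p_\lambda(i)q_\lambda(i)$. If it vanished, $\chi$ would divide $\chi_i$ in $\mathbb R[s,u]$. This is impossible, because $\chi$ involves the edges at $i$ and $\chi_i$ does not.

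For $D=\operatorname{diag}(d_i)$, the Laurent polynomial
$$q_\lambda^\top D^{-1}ADp_\nu=\sum_{i,j}q_\lambda(i)\,a_{ij}\,p_\nu(j)\,d_j/d_i$$
is therefore nonzero, since distinct off-diagonal positions give distinct monomials. Choose a real invertible $D$ at which none of these finitely many polynomials vanishes. Then all $\gamma_{\lambda\nu}$ are nonzero for the pair $(A,DU_1D^{-1})$. The substitution $U_1\mapsto DU_1D^{-1}$ is an $\mathbb R$-automorphism of $K$. It extends to $\bar K$ and fixes $A$, so the same conclusion holds for $(A,U_1)$.

Finally, replace each $\Pi_\lambda$ by its nonzero multiple $\operatorname{adj}(\lambda I-U_1)$. The product of all the resulting $\gamma_{\lambda\nu}$ and all the $\chi_i(\lambda)$ is symmetric in the roots of $\chi$, so it is a nonzero polynomial in $u$. So are $\chi(0)$ and the discriminant of $\chi$. This proves the last assertion. ∎

**Lemma 2 (One core).** *For generic real gains supported on $\mathcal D$, there is a real basis in which $A,U_1,\dots,U_k$ are block upper triangular, with the following properties.*

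1. *In one diagonal block, the core, these matrices generate the full matrix algebra. The core carries all nonzero eigenvalues of $U_1$.*
2. *All other diagonal blocks are $1\times1$, and the gains vanish on them. The entries of $A$ in these blocks form a sub-multiset of the diagonal of $A^0$.*

*Proof.* Take a composition series of $K^n$ under $A,U_1,\dots,U_k$. Since $\chi$ is irreducible, one factor carries all its roots. Call this factor the core, and let $A',U'_\ell$ denote the action on the direct sum of the other factors.

*The other factors.* Choose $c\in\mathbb R$ with $A+cI$ invertible. For any $m\ge1$, let $X_0,\dots,X_k$ be $m\times m$ matrices of new indeterminates. Then
$$f:=\det\Big(I-(A+cI)\otimes X_0-\sum_{\ell=1}^kU_\ell\otimes X_\ell\Big)=g\,g',$$
where $g,g'\in K[X]$ are the corresponding determinants for the core and for the other factors. Both equal $1$ at $X=0$, so Gauss's lemma gives $g,g'\in\mathbb R[u,X]$.

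An indeterminate of $U_1$ occurs in only $m$ rows, so $f$ has degree at most $m$ in it. When $X_1=I$ and the other $X_\ell$ vanish, $g$ becomes $\det(I-U_1)^m$, which already has degree $m$. Hence $g'$ contains no indeterminate of $U_1$. It therefore divides $f$ after any substitution for those indeterminates. We make three substitutions in turn. Each leaves $f$ nonzero, since its constant term is $1$.

- Setting $U_1=0$ shows that $g'$ does not involve $X_1$. We may now substitute for $X_1$ as well.
- For $\ell\ge2$, setting $U_1=U_\ell$ and $X_1=-X_\ell$ shows that $g'$ does not involve $X_\ell$.
- Setting $U_1=A^1$, $X_1=-X_0$ and $X_2=\dots=X_k=0$ shows that $g'$ divides $\det(I-(A^0+cI)\otimes X_0)$.

Take $m=1$ in the last statement. Since $A'+cI$ is invertible, the eigenvalues of $A'$ form a sub-multiset of the diagonal of $A^0$.

Put $Z_0=A'+cI$ and $Z_\ell=U'_\ell$ for $\ell\ge1$. Expanding $\log g'$ into homogeneous parts shows that $\operatorname{tr}\big(\sum_{\ell\ge0}Z_\ell\otimes X_\ell\big)^m$ does not depend on $X_1,\dots,X_k$. Consider a word $Z_{\ell_1}\cdots Z_{\ell_m}$ with some $\ell_r\ne0$, and set
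$$X_\ell=\sum_{r:\ \ell_r=\ell}E_{r,r+1},$$
with indices modulo $m$. The trace above then equals $m$ times the trace of the word. It becomes zero when $X_1,\dots,X_k$ are replaced by zero, because $X_0$ is nilpotent. So the word has trace zero.

It follows that every element of the ideal generated by the $U'_\ell$, in the algebra generated by $A'$ and the $U'_\ell$, has trace zero. This applies to all its powers, so the ideal is nil and annihilates every simple module. Thus $U'_\ell=0$. Each factor other than the core is then simple under $A$ alone and has real eigenvalues, so it is one-dimensional.

*The core.* Let $\Theta$ be a $K$-linear map of the core that commutes with $A$ and all $U_\ell$. Over $\bar K$, we have $\Theta\Pi_\lambda=t_\lambda\Pi_\lambda$ for each root $\lambda$ of $\chi$. These projectors vanish on the other factors, so $\gamma_{\lambda\nu}$ can be computed in the core. By Lemma 1, $\Pi_\lambda A\Pi_\nu\ne0$ there, which forces $t_\lambda=t_\nu$.

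Hence $\Theta$ acts as a scalar on the nonzero $K$-subspace $\ker\chi(U_1)$, and that scalar lies in $K$. By Schur's lemma, $\Theta$ is scalar on the whole core. The density theorem now shows that the generated algebra is the full matrix algebra.

The chosen basis, and a set of words spanning this algebra, keep their properties under generic real specialization. ∎

Call a real pair $(A,U)$ *rotating* if the following conditions hold.

- $U$ has a simple eigenvalue $\lambda>0$ strictly to the right of all its other eigenvalues.
- $U$ has a simple eigenvalue $\nu$, with $\operatorname{Re}\nu<0$, strictly to the left of all its other eigenvalues except $\bar\nu$.
- $\gamma_{\lambda\nu}\ne0$, and $\gamma_{\lambda\nu}<0$ if $\nu$ is real.

Its *spread* is $\sigma=\lambda-\operatorname{Re}\nu$. Being rotating is an open condition. It is preserved by positive scaling of $U$, and it passes to the core in Lemma 2.

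**Lemma 3.** *There is a real $U$ supported on $\mathcal D$ such that $(A,U)$ is rotating.*

*Proof.* Take a cycle $1\to2\to\dots\to L\to1$ with $L\ge2$, and let $P$ be its $n\times n$ adjacency matrix. The nonzero eigenvalues of $P$ are the $L$th roots of unity $\omega$, and $(\Pi_\omega)_{12}=\omega/L$. The first two conditions hold with $\lambda=1$. The eigenvalue $\nu$ is $-1$ for even $L$ and is nonreal for odd $L$.

Let $D=\operatorname{diag}(\rho,\rho^{-1},1,\dots,1)$. As $\rho\to\infty$, we have $\rho^{-2}D^{-1}AD\to a_{21}E_{21}$. For $U=DPD^{-1}$ this gives $\rho^{-4}\gamma_{\lambda\nu}\to a_{21}^2\,\nu/L^2$. So the third condition holds for large $\rho$. ∎

### B. Replacing the Drift

We use the following classical theorem [15].

> A Lie subalgebra of $\mathfrak{gl}_m(\mathbb C)$, $m\ge2$, that acts irreducibly and contains a matrix of rank one is $\mathfrak{sl}_m$, $\mathfrak{gl}_m$, or a conjugate of $\mathfrak{sp}_m$ or $\mathfrak{sp}_m\oplus\mathbb CI$.

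In [15] this is the classification of irreducible algebras of infinite type. A rank-one element forces infinite type.

**Lemma 4.** *Let $A,U_1,\dots,U_k$ be real and block diagonal, with blocks of sizes $n_b$. Suppose that in each block with $n_b\ge2$ they generate the full matrix algebra and $(A,U_1)$ is rotating, and that these blocks have distinct spreads. Let $B$ be block diagonal with $B_b=(\operatorname{tr}A_b/n_b)I$. Then, for every $T>0$, the matrix $e^{TB}$ is a limit of monodromy matrices produced by zero-mean $T$-periodic trigonometric polynomials.*

*Moreover, $B_b$ may be any real matrix of trace $\operatorname{tr}A_b$ in each block where*
$$n_b=2\quad\text{or}\quad\operatorname{tr}\Big(U_{1,b}-\frac{\operatorname{tr}U_{1,b}}{n_b}I\Big)^3\ne0. \tag{3}$$

*Proof.* Consider the pairs $(T,\Phi)$ in which $\Phi$ is the transition matrix over $[0,T]$ for piecewise constant inputs $w_\ell$ with zero integrals. Let $\mathcal R$ be their closure in $[0,\infty)\times\mathrm{GL}_n(\mathbb R)$. Concatenation of inputs makes $\mathcal R$ a semigroup. It is invariant under conjugation of $\Phi$ by $e^{sU_\ell}$, since an input can be preceded and followed by arbitrarily short pulses of opposite areas. Define
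$$\mathcal W=\{(\tau,Z):(t\tau,e^{tZ})\in\mathcal R\ \text{ for all }t\ge0\},\qquad \mathfrak f=\{Z:(0,\pm Z)\in\mathcal W\}.$$

By the Trotter formula, $\mathcal W$ is a closed convex cone. It contains $(1,A)$. The space $\mathfrak f$ is the Lie algebra of the closed group $\{g:(0,g^{\pm1})\in\mathcal R\}$. Both $\mathcal W$ and $\mathfrak f$ are invariant under conjugation by the group $\Gamma$ generated by $\exp\mathfrak f$ and the $e^{sU_\ell}$. All these matrices are block diagonal. Since $\mathcal W$ is a closed cone,
$$(1,Z_j)\in\mathcal W,\quad c_j\downarrow0,\quad c_jZ_j\to Z\quad\Longrightarrow\quad(0,Z)\in\mathcal W. \tag{4}$$

We show that $\mathfrak f$ contains the traceless part of each $A_b$, extended by zero. We treat the blocks with $n_b\ge2$ in order of decreasing spread. Fix such a block, with spread $\sigma$. Subtract from $A$ the traceless parts already treated. The result $\tilde A$ is scalar on the earlier blocks, and $(1,\tilde A)\in\mathcal W$.

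*Step 1: a copy of $\mathfrak{sl}_2$.* Apply (4) to $e^{-\sigma s}e^{\pm sU_1}\tilde Ae^{\mp sU_1}$ as $s\to\infty$. Every other block tends to zero, being scalar or of smaller spread.

If $\nu$ is real, the limits are
$$N_+=\Pi_\lambda A\Pi_\nu,\qquad N_-=\Pi_\nu A\Pi_\lambda,$$
and $\operatorname{tr}(N_+N_-)=\gamma_{\lambda\nu}<0$. If $\nu$ is nonreal, take $s$ along arithmetic progressions. For any $\zeta\in\mathbb C$ with $|\zeta|=1$, this gives the limits
$$N_+=\Pi_\lambda A(\zeta\Pi_\nu+\bar\zeta\Pi_{\bar\nu}),\qquad N_-=(\Pi_\nu+\Pi_{\bar\nu})A\Pi_\lambda .$$
Then $\operatorname{tr}(N_+N_-)=2\operatorname{Re}(\zeta\gamma_{\lambda\nu})$, and we choose $\zeta$ to make this negative.

In both cases $N_\pm$ are real rank-one matrices with square zero, and $(0,N_\pm)\in\mathcal W$. After positive rescaling we may write $N_+=PE_{12}Q$ and $N_-=-PE_{21}Q$, where $P$ is $n\times2$, $Q$ is $2\times n$, and $QP=I_2$. The sum $J=N_++N_-$ satisfies $e^{2\pi J}=I$, so $(0,-J)\in\mathcal W$. Since $-N_\pm=N_\mp-J$, we get $N_\pm\in\mathfrak f$. Thus $\mathfrak f$ contains $P\,\mathfrak{sl}_2(\mathbb R)\,Q$.

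*Step 2: invariance under $A$.* Call a subalgebra *elementary* if it is supported in the current block and has the form $P\,\mathfrak{sl}_2(\mathbb R)\,Q$ with $QP=I_2$. Let $\mathfrak i\ne0$ be the span of all elementary subalgebras of $\mathfrak f$. The group $\Gamma$ permutes them, so
$$[\mathfrak f,\mathfrak i]\subseteq\mathfrak i,\qquad[U_\ell,\mathfrak i]\subseteq\mathfrak i .$$

If $N=pq^\top\in\mathfrak f$ and $N^2=0$, then
$$e^{tN}Ae^{-tN}=A+t[N,A]-t^2(q^\top Ap)N .$$
The last term lies in $\mathfrak f$, so $(1,A+t[N,A])\in\mathcal W$ for all real $t$. By (4), $[N,A]\in\mathfrak f$.

An elementary subalgebra $\mathfrak s\subseteq\mathfrak f$ is spanned by such matrices $N$, and $\mathfrak s=[\mathfrak s,\mathfrak s]$. The Jacobi identity gives
$$[\mathfrak s,A]\subseteq[\mathfrak s,[\mathfrak s,A]]\subseteq[\mathfrak s,\mathfrak f]\subseteq\mathfrak i .$$
Hence $[A,\mathfrak i]\subseteq\mathfrak i$.

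*Step 3: identification of $\mathfrak i$.* The normalizer $\mathfrak g$ of $\mathfrak i$ in $\mathfrak{gl}_{n_b}(\mathbb R)$ contains $I$, $A_b$, all $U_{\ell,b}$, and $\mathfrak i$. Its complexification is irreducible and contains a rank-one matrix. It is therefore $\mathfrak{gl}_{n_b}$ or conjugate to $\mathfrak{sp}_{n_b}\oplus\mathbb CI$. In both cases the traceless part of $\mathfrak g$ is simple, so it equals its nonzero ideal $\mathfrak i$. In particular, the traceless part of $A_b$ lies in $\mathfrak f$. This completes the induction.

Elements of $\mathfrak{sp}_{n_b}$ have traceless cubes, and $\mathfrak{sp}_2=\mathfrak{sl}_2$. So under (3) we have $\mathfrak i=\mathfrak{sl}_{n_b}(\mathbb R)$.

For every $B$ in the statement, we conclude that $B-A\in\mathfrak f$, and hence $(1,B)\in\mathcal W$. Take $T'<T$ close to $T$, approximate $(T',e^{T'B})$ by an actual input, and extend that input by zero to $[0,T]$. Its Fejér means have zero mean and converge to it in $L^1$. The transition matrix depends continuously on the input in $L^1$, which finishes the proof. ∎

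### C. Proofs of Theorem 1 and Corollary 1

Order the nodes so that $A+W(t)$ is block triangular with respect to the components. The diagonal blocks of its transition matrix are the transition matrices $\Phi_C$ of the components.

*Lower bounds.* The integral of $\operatorname{tr}W_C$ is bounded. By Liouville's formula, $\det\Phi_C(t)\ge c\,e^{t\operatorname{tr}A_C}$ for some $c>0$. This proves the necessity of the trace condition and the bound $\alpha^*$ on the rate.

Suppose that $|S|>\operatorname{rank}A[C,S]+k|N^+(S)|$. Each $U_\ell[C,S]$ has at most $|N^+(S)|$ nonzero rows. So some $x\ne0$ supported on $S$ is annihilated by $A_C$ and by all $U_{\ell,C}$. Then $\Phi_C(t)x=x$ for all $t$. The corresponding inequality for rows gives $y\ne0$ with $y^\top\Phi_C(t)=y^\top$. Therefore $\kappa(A)\ge\eta(A)$. Also $\kappa(A)\ge1$, because $A$ is not Hurwitz.

*Upper bound.* Let $k\ge\max\{1,\eta(A)\}$, and fix a component with $|C|\ge2$. We first show that generic gains have no common null vector with $A_C$.

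Let $r_0(S)=\operatorname{rank}A[C,S]$. Let $r(S)$ be the largest number of nodes of $S$ that can be matched to distinct out-neighbors in $C$. Both are rank functions of matroids on $C$, and König's theorem gives
$$r(S)=\min_{R\subseteq S}\big(|S\setminus R|+|N^+(R)|\big). \tag{5}$$
For a minimizer $R$,
$$r_0(S)+k\,r(S)\ge r_0(R)+k|N^+(R)|+|S\setminus R|\ge|S|.$$

The matroid partition theorem [16] states that a set can be partitioned into independent sets of given matroids if and only if, for every subset $S$, the ranks of $S$ sum to at least $|S|$. Hence $C=S_0\cup\dots\cup S_k$, where the columns $S_0$ of $A_C$ are independent and each $S_\ell$, $\ell\ge1$, can be matched. Let $U_\ell$ be the zero-one matrix of the matching of $S_\ell$. A common null vector vanishes on $S_1,\dots,S_k$, and then on $S_0$. Full rank of the stacked matrices persists for generic gains. By transposition, generic gains have no common left null vector with $A_C$ either.

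Apply Lemma 2 to $A_C$, with all its edges in $\mathcal D$. Then $A^0=0$, so all the matrices vanish on every diagonal block other than the core. If the first or last block were not the core, there would be a common right or left null vector. So the core is the whole space.

By Lemma 3 and openness, these generic gains can be chosen with $(A_C,U_{1,C})$ rotating. If $C$ has a self-loop at a node $i$, we can also require (3). Indeed, the cubic in (3) takes the value $(|C|-1)(|C|-2)/|C|^2$ at $E_{ii}$, so it is a nonzero polynomial when $|C|\ge3$.

Make these choices in every component with at least two nodes. Rescale the $U_{1,C}$ to have distinct spreads, and set all remaining entries of the gains to zero. Apply Lemma 4 to the block diagonal part of $A$. The eigenvalues of $\Phi(T)$ can then be brought arbitrarily close to the numbers $e^{T\operatorname{tr}A_C/|C|}$. Floquet theory gives the stated decay. ∎

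*Proof of Corollary 1.* The inequalities $0\le\operatorname{rank}A[C,S]\le|N^+(S)|$, and their transposes, give $h-1\le\eta(A)\le h$. For generic weights, $r_0=r$. By (5), $r(S)\ge|S|/h$, so
$$|S|\le h\,r(S)\le r_0(S)+(h-1)|N^+(S)|.$$
The same holds for rows, so generically $\eta(A)=h-1$. This proves part 1.

If $A$ is nonsingular, so is each $A_C$, and $\eta(A)=0$. If every node has a self-loop, then $S\subseteq N^\pm(S)$, and $h=1$. This proves part 2.

Since $r(S)\le|N^+(S)|$, the condition $k\ge\eta(A)$ for $k\ge1$ is equivalent to the existence of the partitions above, for columns and for rows, in every component. The matroid partition algorithm decides this in polynomial time [13], and only $k\le n$ need be tested. ∎

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The choice of gains in Appendix C does not use the sign of the trace. If $k\ge\eta(A)$, those gains satisfy all hypotheses of Lemma 4, including (3), with a single block. This gives statement 2. If $k<\eta(A)$, the lower-bound argument shows that every monodromy matrix has the eigenvalue $1$. Since $n\ge2$, some $e^{TB}$ with $\operatorname{tr}B=\operatorname{tr}A$ does not have this eigenvalue, and it cannot be approximated. ∎

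*Proof of Theorem 3.* In each component with at least two nodes, apply Lemmas 2 and 3 with $k=1$, taking $\mathcal D$ to be the edges between distinct nodes. Now $A^0$ is the diagonal of $A_C$. The entries of $A_C$ in the $1\times1$ blocks are some of the $a_{ii}$, and its trace on the core is the sum of the remaining ones. All these numbers are negative.

Rescale the gains so that the cores have distinct spreads, and use zero gain elsewhere. After a constant change of basis, the whole system is block triangular, and each diagonal block is a core or has size one. Lemma 4, applied to the block diagonal part, places all eigenvalues of $\Phi(T)$ inside the unit circle. ∎

### E. Proof of Theorem 4

**Part 1.** We choose a gain with almost no real eigenvalues and then describe its averages.

*Step 1: each component $C$ supports a gain with at most one real eigenvalue, counted with multiplicity.* This property is open. It holds for a single node. Suppose it holds for a gain $U$ on a strongly connected induced subgraph $C'\subsetneq C$. Choose a path or cycle that leaves $C'$ at a node $i$, visits $r\ge1$ new nodes, and returns at a node $j$.

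Let $\chi(s)=\det(sI-U)$ and $\pi(s)=e_i^\top\operatorname{adj}(sI-U)e_j$. All self-loops are present, so a generic gain is nonsingular. By Lemma 1, we may perturb $U$ so that $\pi$ vanishes at no eigenvalue. For a single node, $\pi=1$. Let $d$ be the real eigenvalue if there is one, and otherwise any real number with $\pi(d)\ne0$.

Give the new self-loops the gain $d$, and give the edges of the path gains with product $c$. The new characteristic polynomial is
$$(s-d)^r\chi(s)-c\,\pi(s).$$
At $c=0$ its only real root is $d$, with multiplicity $r'\in\{r,r+1\}$. Since $\pi(d)\ne0$, the equation for the roots near $d$ takes the form $\pm y^{r'}=c$ in a real-analytic local coordinate $y$. For small $c\ne0$ of a suitable sign, it has at most one real solution, and that solution is simple. The other roots remain nonreal. Induction proves the claim.

Let $U$ be the resulting block diagonal gain, with eigenvalues $\lambda_a$, and write $\lambda_{\bar a}=\bar\lambda_a$. Perturb it so that two further conditions hold. First, $\Pi_aA\Pi_b\ne0$ for distinct $a,b$ in the same component, as Lemma 1 allows. Second, the eigenvalues satisfy no nontrivial linear relation with integer coefficients in $[-2,2]$. The second condition is generic, because the product of these linear forms is a polynomial in $U$ that does not vanish identically on diagonal gains.

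Consider the differences $\lambda_b-\lambda_a$, where $a\ne b$ lie in a common component. They are now pairwise distinct and nonreal. They are purely imaginary only when $b=\bar a$.

*Step 2: the set of averages.* Let $B$ be the block diagonal part of $A$. Let $\mathcal K$ be the closed convex hull of the matrices
$$B(s)=e^{-sU}Be^{sU}=\sum_{a,b}e^{s(\lambda_b-\lambda_a)}\Pi_aB\Pi_b,\qquad s\in\mathbb R .$$
Put $B^\circ=\sum_a\Pi_aB\Pi_a$. Let $\mathcal N$ consist of the real matrices in the complex span of the $\Pi_aB\Pi_b$ with $b\notin\{a,\bar a\}$. We claim that
$$(1-\theta)B^\circ+\theta B+\mathcal N\subseteq\mathcal K,\qquad0\le\theta\le1. \tag{6}$$

Let $\varphi$ be a real linear functional that is bounded above on $\mathcal K$. Suppose that $\varphi(B(s))$ has a nonzero term whose exponent has nonzero real part. Let $\xi$ be such a real part of largest modulus. As $\xi s\to+\infty$, the function $e^{-\xi s}\varphi(B(s))$ equals a nonzero real trigonometric sum of mean zero, up to $o(1)$. By almost periodicity, this sum exceeds a fixed positive number for arbitrarily large $\xi s$. This contradicts the upper bound.

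Hence $\varphi$ vanishes on $\mathcal N$, and $\varphi(B(s))$ is a trigonometric sum with mean $\varphi(B^\circ)$. So $\varphi$ is at most $\sup_{\mathcal K}\varphi$ on the left side of (6). The separation theorem proves (6).

*Step 3: $\mathcal K$ contains a Hurwitz matrix.* On a component with one or two nodes, all eigenvalues of $B^\circ$ have real part $\operatorname{tr}A_C/|C|<0$. Fix $\theta>0$ so small that $B_\theta=(1-\theta)B^\circ+\theta B$ is Hurwitz on these components.

In a larger component, split $\mathbb R^C$ into the real invariant planes of $U$ and at most one line. There are at least two summands. By (6), the off-diagonal blocks of $B_\theta$ in this splitting can be changed arbitrarily within $\mathcal K$. Each $2\times2$ diagonal block is nonscalar, because $\theta\Pi_aB\Pi_{\bar a}\ne0$. So every diagonal block is cyclic.

Let $H,H'$ be cyclic matrices of sizes $m,m'$. Choose $p,q$ with $(H,p)$ controllable and $(q^\top,H')$ observable. The matrix $\left[\begin{smallmatrix}H&pq^\top\\Y&H'\end{smallmatrix}\right]$ has characteristic polynomial
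$$\det(sI-H)\det(sI-H')-q^\top\operatorname{adj}(sI-H')\,Y\operatorname{adj}(sI-H)\,p .$$
The entries of the two polynomial vectors span all polynomials of degree less than $m'$ and $m$, respectively. As $Y$ varies, the last term therefore ranges over all polynomials of degree at most $m+m'-2$. Any real spectrum with the correct sum can be assigned.

Merge the diagonal blocks one at a time in this way. Choose distinct eigenvalues at each step, so that the merged block is again cyclic. At the last step choose them negative, which is possible because $\operatorname{tr}A_C<0$.

*Step 4: the waveform.* Hurwitz matrices form an open set, so some finite convex combination of the $B(s)$ is Hurwitz. It equals the time average of $B(\psi(t))$ for a periodic step function $\psi$. By dominated convergence, the average remains Hurwitz when $\psi$ is replaced by a Fejér mean of high order. Take $V=\dot\psi\,U$ and $\Psi=e^{\psi U}$. Then $\bar A$ is block triangular with Hurwitz diagonal blocks.

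**Part 2.** Let $A^*$ be block diagonal, with generic weights on the edges inside the components. Then $\eta(A^*)=h-1$. Choose $k=\max\{1,h-1\}$ gains for $A^*$ as in Appendix C. Condition (3) can be imposed because each component, having negative trace in $A$, has a self-loop.

Let $G=\prod_C\mathrm{SO}(|C|)$, and write $g\in G$ as $e^\Omega$ with $\Omega$ block diagonal and skew-symmetric. Apply Lemma 4 to $A^*$ with
$$B_C=(\operatorname{tr}A^*_C/|C|)I+\Omega_C/T,$$
and let $T\to0$. This shows that $g$ is a limit of transition matrices of $\dot\Psi=V\Psi$, with
$$V(t)\in\operatorname{span}\{A^*,U_1,\dots,U_k\}.$$
This space is supported on $\mathcal E$ and has dimension at most $\max\{2,h\}$. By rescaling time, such a transition can be made arbitrarily fast.

The Haar average of $g^{-1}Ag$ over $G$ is block triangular. Its diagonal blocks have symmetric parts $(\operatorname{tr}A_C/|C|)I$, so it is Hurwitz. By Carathéodory's theorem, it is a finite convex combination $\sum_j\theta_jg_j^{-1}Ag_j$.

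For each $j$ in turn, steer $\Psi$ quickly from $I$ to a point near $g_j$, and set $V=0$ for a time $\theta_j$. Then return to $I$ by applying the steering input with time and sign reversed. Repeat this sequence periodically. The resulting $V$ has zero mean, $\Psi$ is periodic, and $\bar A$ can be made arbitrarily close to the Haar average. ∎

## References

[1] Y. Qin, F. Pasqualetti, D. S. Bassett, and M. van Gerven, "Vibrational control of complex networks," arXiv:2408.08263, 2024.

[2] A. M. Nobili, Y. Qin, C. A. Avizzano, D. S. Bassett, and F. Pasqualetti, "Vibrational stabilization of complex network systems," arXiv:2308.05823, 2023.

[3] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, no. 4, 1980.

[4] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

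[5] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[6] B. Gharesifard, "Stabilization of bilinear sparse matrix control systems using periodic inputs," *Automatica*, vol. 77, 2017.

[7] A. Tsopelakos, M.-A. Belabbas, and B. Gharesifard, "Classification of the structurally controllable zero-patterns for driftless bilinear control systems," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[8] X. Wang, B. Li, J.-S. Li, I. R. Petersen, and G. Shi, "Structural controllability on graphs for drifted bilinear systems over Lie groups," arXiv:2103.12915, 2021.

[9] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[10] V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Ann. Inst. Fourier*, vol. 31, no. 4, pp. 151–179, 1981.

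[11] A. L. dos Santos and L. A. B. San Martin, "Controllability of control systems on complex simple Lie groups and the topology of flag manifolds," *J. Dyn. Control Syst.*, vol. 19, pp. 157–171, 2013.

[12] A. Agrachev, B. Kazandjian, and E. Pozzoli, "Good Lie brackets for classical and quantum harmonic oscillators," arXiv:2503.11307, 2025.

[13] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[14] I. Klep and J. Volčič, "Free loci of matrix pencils and domains of noncommutative rational functions," *Comment. Math. Helv.*, vol. 92, 2017.

[15] V. Guillemin, D. Quillen, and S. Sternberg, "The classification of the irreducible complex algebras of infinite type," *J. Analyse Math.*, vol. 18, 1967.

[16] J. Edmonds and D. R. Fulkerson, "Transversals and matroid partition," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.
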